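\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}

\title{Benign Overfitting in Fixed Dimension for Minimum-Variation Deep Learning Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can the network of smallest norm that reproduces every noisy response still recover the regression function? Published affirmative answers require the input dimension to grow with the sample size $n$. We show that depth can take the place of dimension. The networks have sinusoidal units and unrestricted widths. Their norm is the sum over the layers of the $\ell^1$ path variations, with the input layer's term divided by a factor $R$. With one hidden layer this is Barron's spectral norm. Fix any dimension $d\ge5$, any bounded input density and any bounded target function. Then every minimum-norm interpolant with about $2\log\log n$ hidden layers converges to the target in probability, for $R$ anywhere from order $(\log\log n)^3$ to $n^{o(1)}$. With one hidden layer the same estimator is inconsistent for all $1\le R\le n^{1/d}$. The proof identifies, with its exact constant, the variation that a deep network needs to store noise. A leave-one-out inequality turns that constant into consistency.
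\end{abstract}

\section{Introduction}\label{sec:intro}

Multi-layer networks are often trained until they fit their data exactly, noise included, and they can predict well nonetheless \cite{Zhang}. Barron and Klusowski \cite{BK18} took up this puzzle by measuring a network with its variation, the total weight of its paths, and with the variations of its subnetworks. They obtained risk bounds of order $v/\sqrt n$ for networks of composite variation $v$, up to factors that are polynomial in the depth and logarithmic in the dimensions. These factors were reduced in \cite{BK19}, building on \cite{GRS}.

Such bounds explain why a large number of parameters does no harm. They do not cover a network that has fitted the noise, because its variation is then large enough to make them vacuous. When an interpolating estimator is consistent all the same, its overfitting is called benign.

For networks of minimum norm or maximum margin, proofs of benign overfitting rely on an input dimension that grows with $n$ \cite{KYS,KGMMN}. In fixed dimension the evidence points the other way. Minimum-norm interpolation is inconsistent for the Laplace kernel at every bandwidth \cite{RZ}, in Sobolev spaces \cite{Buchholz,KSNM}, and for shallow univariate ramp networks \cite{JVS}. Experiments have suggested that the error of interpolating networks likewise stays away from zero \cite{Mallinar}.

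We prove that minimum-norm deep networks can overfit benignly in fixed dimension. The norm is a sum of the subnetwork variations of \cite{BK18}, and the activation function is the sine. About $2\log\log n$ hidden layers suffice, whereas one does not. To our knowledge, this is the first consistency theorem in fixed dimension for interpolating networks that minimize a norm of all their weights. No smoothness is asked of the target, and no choice has to be made among the minimizers.

The role of depth is as follows. Averaging many units makes a signal small without reducing its correlation with the noise. A small signal can be multiplied by a rapidly oscillating function at almost no cost in variation. This produces many nearly orthogonal copies of the signal, which the next layer averages again. The number of copies is roughly squared at each layer, so it exceeds $n$ after order $\log\log n$ layers.

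Sections~\ref{sec:deep} and~\ref{sec:variation} define the networks and their variations, and Section~\ref{sec:main} states the main result. Section~\ref{sec:construct} constructs interpolants of small variation, and Section~\ref{sec:rademacher} shows that their variation is asymptotically optimal. Consistency is deduced in Section~\ref{sec:proof}. Section~\ref{sec:discussion} discusses related work and the limits of the result, and Section~\ref{sec:shallow} proves inconsistency for one hidden layer. Two supporting lemmas are proved in the appendix.

\section{Deep Networks}\label{sec:deep}

The input $x$ lies in $\Omega=[-1,1]^d$. A network with $L$ hidden layers computes
\[
f(W,x)=W_L\sin\bigl(b_L+W_{L-1}\sin(\cdots\sin(b_1+W_0x)\cdots)\bigr).
\]
The sine acts on each coordinate, $W_L$ is a row vector, and the widths are finite but otherwise unrestricted. The symbol $W$ includes the offsets $b_\ell$. Layers are counted from the input. Networks of this form are widely used to represent functions of a few variables \cite{Sitzmann}.

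We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|_1$ for the sum of the absolute values of its entries. For a function, $\|\cdot\|_\infty$ is the supremum norm on $\Omega$. Logarithms are natural.

\section{Network and Subnetwork Variations}\label{sec:variation}

Let $\overline W_\ell$ be the matrix of absolute values of the entries of $W_\ell$. As in \cite{BK18}, the variation of the subnetwork that starts at layer $\ell$ is the total weight of the paths from that layer to the output,
\[
V_\ell=\|\overline W_L\overline W_{L-1}\cdots\overline W_\ell\|_1,\qquad 0\le\ell\le L.
\]
For $R\ge1$ we measure a network by
\begin{equation}\label{eq:v}
v(W)=V_0/R+V_1+\cdots+V_L,
\end{equation}
which we simply call its \emph{variation}. The factor $R$ has the same effect as enlarging the input cube $R$ times. Path norms that charge for every unit in this way are customary for activations that are not homogeneous \cite{LMW}. For $L=1$, \eqref{eq:v} corresponds to the spectral norm $\int(1+\|w\|_1/R)|\tilde f(w)|\,dw$ of a function $f(x)=\int e^{\ii w\cdot x}\tilde f(w)\,dw$, a form of the norm introduced in \cite{Barron93}.

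The definition is recursive. A linear function $w\cdot x$ has variation $\|w\|_1/R$. If networks $u_j$ have variations $v_j$, then $\sum_jw_j\sin(u_j+b_j)$ has variation $\sum_j|w_j|(1+v_j)$.

Let $\calB_\ell$ be the uniform closure on $\Omega$ of the networks with $\ell$ hidden layers and variation at most $1$. Let $\|\cdot\|_{(\ell)}$ be the norm with unit ball $\calB_\ell$. For $\ell\ge1$, the recursion shows that $\calB_\ell$ is the closed convex hull of the functions $\psi_{s,b}(u)$ with $u\in\calB_{\ell-1}$, where
\begin{equation}\label{eq:atoms}
\psi_{s,b}(y)=s\sin\Bigl(\frac{1-s}{s}\,y+b\Bigr),\qquad 0<s\le1,\quad 0\le b\le2\pi .
\end{equation}
In particular its members are bounded by $1$, and it contains the constant $1$. If $\chi$ is $2\pi$-periodic and twice continuously differentiable, its Fourier series gives
\begin{equation}\label{eq:compose}
\|\chi(u+b)\|_{(\ell+1)}\le C\|\chi\|_{C^2}\bigl(1+\|u\|_{(\ell)}\bigr).
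\end{equation}

The next lemma says that multiplying a small signal by a bounded function is almost free. It is essential that the leading coefficient can be taken close to $1$.

\begin{lemma}\label{lem:product}
If $\ell\ge1$, $\|g\|_\infty\le1$ and $0<\gamma\le1$, then
\[
\|gu\|_{(\ell+1)}\le(1+\gamma)\|u\|_{(\ell)}+\frac4\gamma\,\|u\|_\infty\bigl(1+\|g\|_{(\ell)}\bigr).
\]
\end{lemma}

\begin{proof}
Put $\theta_k=(2k+1)\pi/2$ and $p_k=2/\theta_k^2$ for $k\ge0$, so that $\sum_kp_k=1$. The Fourier series of the triangle wave gives $y=\sum_k(-1)^kp_k\sin(\theta_ky)$ on $[-1,1]$. (These are the weights in the classical interpolation proof of Bernstein's inequality.) Suppose $\|G\|_\infty+\|H\|_\infty\le1$. Integration from $G-H$ to $G+H$ yields
\[
GH=\sum_k(-1)^kp_k\,\frac{\cos(\theta_k(G-H))-\cos(\theta_k(G+H))}{2\theta_k}.
\]
Hence $\|GH\|_{(\ell+1)}\le1+\|G\|_{(\ell)}+\|H\|_{(\ell)}$. Take $G=g/(1+\gamma)$ and $H=\gamma u/((1+\gamma)\|u\|_\infty)$.
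\end{proof}

Repeated use of the lemma with $g=1$ and $\gamma=k^{-2}$ moves a function to a greater depth:
\begin{equation}\label{eq:carry}
\|u\|_{(k)}\le e^{1/k}\bigl(\|u\|_{(\ell)}+8k^3\|u\|_\infty\bigr),\qquad 1\le\ell\le k .
\end{equation}

For distinct inputs $X_1,\dots,X_n$ and $z\in\mathbb R^n$, the \emph{interpolation cost} is
\[
\Phi(z)=\inf\{\|f\|_{(L)}:\ f(X_i)=z_i\text{ for all }i\}.
\]
It is finite, by trigonometric interpolation and \eqref{eq:carry}, and it is a norm on $\mathbb R^n$. The infimum is attained by a network of finite width. Indeed, the vectors of values of the finite networks of variation at most $1$ form a compact set. This follows by induction from \eqref{eq:atoms}, since $|\psi_{s,b}|\le s$ and the convex hull of a compact subset of $\mathbb R^n$ is compact.

\section{Main Result}\label{sec:main}

The data are $n$ independent copies of $(X,Y)$ with $Y=f^*(X)+\eps$. We make the following assumptions.

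\begin{enumerate}
\item[(A)] The dimension $d\ge5$ is fixed. The input distribution $P$ has a bounded density on $\Omega$, and $f^*$ is bounded and measurable.
\item[(B)] The noise $\eps$ is independent of $X$, symmetric and sub-Gaussian, with variance $\sigma^2$. Moreover $\Prob[0<\eps<y]>0$ for every $y>0$.
\item[(C)] The parameters $L=L_n$ and $R=R_n$ satisfy $L\ge2\log\log n$ and $L^3\le R\le n^{o(1)}$.
\end{enumerate}

Gaussian noise and uniform noise satisfy (B). One admissible choice in (C) is $L=\lceil2\log\log n\rceil$ and $R=L^3$, which involves no knowledge of $d$, $P$, $f^*$ or $\sigma$.

A \emph{minimum-variation interpolant} $\hat f_n$ is any measurable choice of a network that minimizes $v(W)$ subject to $f(W,X_i)=Y_i$ for $i=1,\dots,n$.

\begin{theorem}\label{thm:main}
Under \textup{(A)--(C)}, every minimum-variation interpolant satisfies
\[
\E\int\min\bigl\{|\hat f_n(x)-f^*(x)|^2,\,1\bigr\}\,P(dx)\longrightarrow0 .
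\]
Its variation is $(1+o_P(1))\,\sigma\sqrt{n/(d\log R)}$.
\end{theorem}

As in \cite{BK18}, one may apply to the output a unit $\phi_{out}$ that clips it to $[-B,B]$. If $|f^*|\le B$, the theorem gives
\[
\E\|\phi_{out}(\hat f_n)-f^*\|_{L^2(P)}^2\longrightarrow0 .
\]
If the responses are themselves bounded by $B$, the clipped network still fits all of them exactly.

Theorem~\ref{thm:main} is derived from the following description of the interpolation cost. From now on $\eps$ also denotes the vector $(\eps_1,\dots,\eps_n)$, and
\[
\lambda=\sqrt{d\log R}.
\]

\begin{theorem}\label{thm:cost}
Under \textup{(A)--(C)}, for every fixed $K$,
\begin{equation}\label{eq:upper}
\sup\bigl\{\lambda\Phi(z)-|z|:\ |z_i|\le K(1+|\eps_i|)\text{ for all }i\bigr\}=o_P(\sqrt n).
\end{equation}
Moreover,
\begin{equation}\label{eq:lower}
\lambda\Phi(\eps)\ge|\eps|-o_P(\sqrt n).
\end{equation}
\end{theorem}

Two features of this statement will be used. The constants in \eqref{eq:upper} and \eqref{eq:lower} agree, and \eqref{eq:upper} holds for vectors $z$ that depend on the data in any way.

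\section{Constructing Interpolants of Small Variation}\label{sec:construct}

Fix $0<\delta\le1/10$. In this section, constants may depend on $\delta$, $d$, $P$ and the noise distribution, and $n$ is large. Put $h_i=1+|\eps_i|$. With probability tending to one,
\begin{gather}
\min_{i\ne j}|X_i-X_j|\ge n^{-0.41},\qquad \max_ih_i\le\log n,\label{eq:reg1}\\
\max_i\frac1n\sum_jh_j^2\,e^{-M^2|X_i-X_j|^2/2}\le C\Bigl(M^{-d}+\frac{\log^3n}{n}\Bigr)\quad\text{for }1\le M\le n.\label{eq:reg2}
\end{gather}
The first inequality holds because $n^{2-0.41d}\to0$, and the second because the noise is sub-Gaussian. For the third, truncate $h_j$ at $\log n$ and apply Bernstein's inequality given $X_i$. Then take a union bound over $i$ and over the powers of two $M$, and use monotonicity in $M$.

For the rest of the section we fix a sample satisfying \eqref{eq:reg1} and \eqref{eq:reg2}. All expectations refer to auxiliary randomness. Let
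\[
\calA=\bigl\{a\in\mathbb R^n:\ |a|\le1,\ |a_i|\le h_i/(\delta\sqrt n)\text{ for all }i\bigr\}.
\]

\begin{lemma}\label{lem:construct}
For all large $n$ and all $a\in\calA$, we have $\Phi(a)\le(1+8\delta)/\lambda$.
\end{lemma}

By homogeneity, every $z$ in \eqref{eq:upper} then satisfies $\lambda\Phi(z)\le(1+8\delta)(|z|+\delta K\sqrt n)$. Since $|z|\le K|h|=O_P(\sqrt n)$ and $\delta$ is arbitrary, the lemma implies \eqref{eq:upper}.

To prove the lemma we build a network as an iterated expectation over random paths, the form in which networks are analyzed in \cite{BK18}. The distribution of the paths is then tilted toward $a$. All estimates below are uniform in $a\in\calA$.

\subsection{Gates}

Define scales by
\[
m_0=R^{\delta/2},\qquad m_{r+1}=\min\{m_r^2,\,n^{1/5}\},\qquad M_r=R^{1-\delta}m_r ,
\]
and let $J$ be the first index with $m_J=n^{1/5}$. Since $m_0\to\infty$, we have $2^r\le2\log m_r$ for $r\le J$. In particular $1\le J\le\log_2\log n$, so $J+2\le L$.

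For $r\ge1$ let $\gamma_r=\delta2^{-r}$. Choose a smoothed square wave $\chi_r$ with $\chi_r(y+\pi)=-\chi_r(y)$, $|\chi_r|\le1$ and $\|\chi_r\|_{C^2}\le C\gamma_r^{-2}$, whose mean square $q_r$ over a period is at least $1-\gamma_r$. Put $\chi_0=\sin$. The \emph{gates} are the random functions
\[
g_r(x)=\chi_r(w_r\cdot x+b_r),\qquad 0\le r\le J,
\]
where $w_r\sim N(0,M_r^2I_d)$, $b_r$ is uniform on $[0,2\pi]$, and all of these are independent. The Fourier series of $\chi_r$ has no constant term, so
\begin{equation}\label{eq:kernel}
|\E\,g_r(x)g_r(x')|\le e^{-M_r^2|x-x'|^2/2}.
\end{equation}

We add one more gate, independent of the others, whose values on the sample have a higher degree of independence. Let $t=2\lceil\log^3n\rceil$.

\begin{lemma}\label{lem:gate}
There is a random function $g_{J+1}$ with $\|g_{J+1}\|_\infty\le1$ and $\|g_{J+1}\|_{(2)}\le n^{0.42}$ such that the variables $\xi_i=g_{J+1}(X_i)$ are $t$-wise independent. They have a common symmetric distribution with variance $q_{J+1}$.
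\end{lemma}

The proof is in the appendix. Note that $n^{0.42}=m_J^{2.1}$, that $M_{r+1}/R\le m_r^2$ for $r<J$, and that $\gamma_{r+1}^{-1}\le C\log m_r$. Therefore \eqref{eq:compose} and \eqref{eq:carry} give
\begin{equation}\label{eq:gatecost}
\bigl(\E\|g_{r+1}\|_{(r+1)}^2\bigr)^{1/2}\le Cm_r^{2.1},\qquad 0\le r\le J.
\end{equation}

\subsection{Tilting the Paths}

Let $\mu=(1-\delta)\sqrt2\,\lambda$. Let $U$ be the density of $N(\mu,\delta)$ with respect to $N(0,1)$, that is,
\[
U(y)=A\exp\Bigl\{-\frac{1-\delta}{2\delta}\Bigl(y-\frac{\mu}{1-\delta}\Bigr)^2\Bigr\},\qquad A=\delta^{-1/2}R^{d(1-\delta)}=n^{o(1)} .
\]
For a standard normal variable $N$,
\begin{equation}\label{eq:U}
\E U(N)=1,\qquad \E U'(N)=\mu,\qquad (U')^2\le CAU,\qquad |U^{(k)}|\le CA\ \text{ for }k\le4 .
\end{equation}

Put $\kappa=\frac12+\delta$, and let $E$ be the event that $\sum_ia_i^2g_0(X_i)^2\le\kappa$. Write $\theta=g_0g_1\cdots g_J$ and $c_i=\kappa^{-1/2}a_i\theta(X_i)$, so that $|c|\le1$ on $E$. With $N$ independent of the gates, define on $E$
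\[
Z=\sum_ic_i\xi_i+\bigl(1-q_{J+1}|c|^2\bigr)^{1/2}N,\qquad T=U(Z).
\]
Off $E$, put $T=0$. Given $g_0,\dots,g_J$, the variable $Z$ has mean $0$ and variance $1$.

Let $\E_r$ denote the expectation over $N,g_0,\dots,g_r$, with the later gates held fixed. Define
\[
u_r(x)=\E_r\bigl[g_0(x)\cdots g_r(x)\,T\bigr],\qquad 0\le r\le J+1 .
\]
Thus $u_0$ is an average of first-layer units, and $u_{r+1}$ is the average of $g_{r+1}u_r$ over $g_{r+1}$. The last function $u_{J+1}$ is not random. We shall show that its values on the sample are nearly $\lambda a$ and that its variation is at most about $1$.

The following quantity measures the overlap between the copies produced by the $r$th gate:
\[
\Sigma_r=\max_i\sum_ja_j^2e^{-M_r^2|X_i-X_j|^2/2}.
\]
By \eqref{eq:reg1}, \eqref{eq:reg2}, $d\ge5$ and $m_r\le n^{1/5}$,
\begin{equation}\label{eq:rho}
\rho_r^2:=A\Sigma_r+A^2\max_ia_i^2\le Cm_r^{-d}+n^{-1+o(1)}\le Cm_r^{-4.8},\qquad 0\le r\le J .
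\end{equation}

The next lemma, also proved in the appendix, allows us to calculate as if the $\xi_i$ were independent.

\begin{lemma}\label{lem:fool}
Fix integers $p$ and $K$. For $l\le p$, let $Z_l=y_l+c^{(l)}\cdot\xi$ with nonrandom $y_l$ and $|c^{(l)}|\le1$. Replace $\xi$ by a vector of independent coordinates with the same marginals. Then, for large $n$, each of $\E\prod_lU(Z_l)$ and $\E[\xi_iU(Z_1)]$ changes by at most $n^{-K}$, uniformly in $y_l$, $c^{(l)}$ and $i$.
\end{lemma}

\subsection{Values on the Sample}

Condition on $g_0,\dots,g_J$, assume that $E$ occurs, and suppose first that the $\xi_i$ are independent. Replacing them one at a time by normal variables changes $\E U(Z)$ and $\E U'(Z)$ by at most $CA\sum_i|c_i|^3\le n^{-1/2+o(1)}$. A Taylor expansion in $\xi_i$ gives
\[
\E[\xi_iU(Z)]=q_{J+1}c_i\,\E U'(Z)+O(Ac_i^2).
\]
By \eqref{eq:U} and Lemma~\ref{lem:fool}, the actual $\xi$ therefore satisfies, on $E$,
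\begin{equation}\label{eq:clt}
\E[T\mid g_0,\dots,g_J]=1+o(1),\qquad \E[\xi_iT\mid g_0,\dots,g_J]=q_{J+1}\mu c_i+O(n^{-0.9}).
\end{equation}

The event $E$ has probability $1-o(1)$. Indeed,
\[
\sum_ia_i^2g_0(X_i)^2\le\frac12+\frac12\Bigl|\sum_ia_i^2e^{2\ii w_0\cdot X_i}\Bigr| ,
\]
and the last sum has mean square at most $\Sigma_0=o(1)$. Consequently
\begin{equation}\label{eq:values}
u_{J+1}(X_i)=\E[\theta(X_i)\xi_iT]=(1+o(1))\,\lambda'a_i+O(n^{-0.9})
\end{equation}
uniformly in $i$, where
\begin{equation}\label{eq:lambdaprime}
\lambda'=\frac{\mu}{2\sqrt\kappa}\prod_{r=1}^{J+1}q_r\ \ge\ \frac{(1-\delta)^2}{\sqrt{1+2\delta}}\,\lambda\ \ge\ (1-3\delta)\lambda .
\end{equation}

\subsection{Size of the Intermediate Signals}

We claim that
\begin{equation}\label{eq:amplitude}
\bigl(\E\|u_r\|_\infty^2\bigr)^{1/2}\le Cm_r^{-2.3},\qquad 0\le r\le J .
\end{equation}
Fix $r$, an even integer $p$, and the gates $g_{r+1},\dots,g_J$. Suppose again that the $\xi_i$ are independent. For a function $\beta$ of $g_0,\dots,g_r$ with $|\beta|\le1$, regard $F_\beta=\E_r[\beta T]$ as a function of $\xi$. For a unit vector $y\in\mathbb R^n$, the Cauchy--Schwarz inequality gives
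\[
(y\cdot\nabla F_\beta)^2\le2\,\E_r\bigl[\ind_EU'(Z)^2\bigr]\ \E_r\Bigl(\sum_iy_ia_i\theta(X_i)\Bigr)^2 .
\]
The first expectation is at most $CAF_1$ by \eqref{eq:U}. The second is at most $\Sigma_r$. To see this, expand the square, use the independence of the gates and \eqref{eq:kernel}, and note that $2|y_ia_iy_ja_j|\le y_i^2a_j^2+y_j^2a_i^2$. In addition, $|\partial_i^2F_\beta|\le CAa_i^2$ everywhere.

Let $D_i$ be the largest change in $F_\beta$ that results from moving $\xi_i$ within $[-1,1]$. The two derivative bounds imply
\[
\sum_iD_i^2\le C\rho_r^2(1+F_1).
\]
The moment form of the Efron--Stein inequality \cite[Theorem 2]{BBLM} bounds $\|F-\E F\|_{L^p}$ by $C\sqrt p\,\|(\sum_iD_i^2)^{1/2}\|_{L^p}$, for any function $F$ of independent variables. Hence
\[
\|F_\beta-\E F_\beta\|_{L^p}\le C_p\,\rho_r\bigl(1+\|F_1\|_{L^p}\bigr).
\]
Take $\beta=1$ first. We saw above that $\E F_1\le1+o(1)$, and $\rho_r\to0$ uniformly in $r$. So $\|F_1\|_{L^p}\le2$ for large $n$.

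Next take $\beta=g_0(x)\cdots g_r(x)$, so that $F_\beta=u_r(x)$. Replacing $b_0$ by $b_0+\pi$ reverses the sign of $\beta$. It preserves $E$ and, because $\xi$ is symmetric, the conditional distribution of $Z$. Thus $\E F_\beta=0$, and $\|u_r(x)\|_{L^p}\le C_p\rho_r$.

The $p$th moment of $u_r(x)$ is an average, with weights bounded by $1$, of the expectations of products in Lemma~\ref{lem:fool}. So, by \eqref{eq:rho}, the actual $\xi$ satisfies
\begin{equation}\label{eq:pointwise}
\|u_r(x)\|_{L^p}\le C_p\,m_r^{-2.4}\qquad\text{for every }x\in\Omega.
\end{equation}

Finally, $u_r$ has Lipschitz constant at most $A\sum_{k\le r}\E\|\nabla g_k\|_\infty\le m_r^{C}$, because $R\le m_r^{2/\delta}$. Hence $\|u_r\|_\infty$ is within $m_r^{-3}$ of the maximum of $|u_r|$ over a grid of $m_r^{C'}$ points, where $C'$ depends only on $\delta$ and $d$. Choosing $p\ge10C'$ in \eqref{eq:pointwise} proves \eqref{eq:amplitude}.

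\subsection{Variation of the Network}

By convexity and \eqref{eq:clt},
\[
\E\|u_0\|_{(1)}\le\E\bigl[(1+\|w_0\|_1/R)\,T\bigr]\le1+o(1),
\]
since $M_0/R\to0$. Lemma~\ref{lem:product}, \eqref{eq:gatecost} and \eqref{eq:amplitude} give
\[
\E\|u_{r+1}\|_{(r+2)}\le(1+\gamma_{r+1})\,\E\|u_r\|_{(r+1)}+Cm_r^{-0.2}\log m_r,\qquad 0\le r\le J .
\]
The last terms sum to $o(1)$, so $\|u_{J+1}\|_{(J+2)}\le e^\delta+o(1)$. Also $\|u_{J+1}\|_\infty\le\E\|u_J\|_\infty\le Cn^{-0.46}$. By \eqref{eq:carry} and (C), we conclude that $\|u_{J+1}\|_{(L)}\le1+2\delta$.

By \eqref{eq:values}, the residual vector with coordinates $a_i-u_{J+1}(X_i)/\lambda'$ lies in $o(1)\cdot\calA$. Therefore
\[
\sup_{\calA}\Phi\le\frac{1+2\delta}{\lambda'}+o(1)\sup_{\calA}\Phi .
\]
The supremum is finite, so Lemma~\ref{lem:construct} follows from \eqref{eq:lambdaprime}. \qed

\section{Rademacher Complexity and Optimality}\label{sec:rademacher}

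We now prove \eqref{eq:lower}. Write $\eps_i=\zeta_i|\eps_i|$ with independent random signs $\zeta_i$, and let $a_i=|\eps_i|/|\eps|$. Define
\[
S(f)=\sum_ia_i\zeta_if(X_i),\qquad \Gamma_\ell=\E_\zeta\sup_{f\in\calB_\ell}S(f).
\]
We shall show that
\begin{equation}\label{eq:rad}
\Gamma_L\le(1+o_P(1))\lambda .
\end{equation}
This suffices. By the bounded differences inequality, $\sup_{\calB_L}S=\Gamma_L+O_P(1)$. Any $f$ that interpolates $\eps$ has $S(f)=|\eps|$, so $|\eps|\le\Phi(\eps)\sup_{\calB_L}S$. Since $\lambda\to\infty$, \eqref{eq:lower} follows.

\subsection{The First Layer}

Let $S(w,b)=S(\sin(w\cdot x+b))$. Then $\sup_{\calB_1}S=\sup_{w,b}S(w,b)/(1+\|w\|_1/R)$. The increments of $S(w,b)$ are sub-Gaussian for the metric $\min\{2,\|w-w'\|_1+|b-b'|\}$. Dudley's entropy bound therefore gives
\begin{equation}\label{eq:dudley}
\E_\zeta\sup_{\|w\|_1\le M,\ b}|S(w,b)|\le C\sqrt{\log M},\qquad M\ge2 .
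\end{equation}
The same bound holds for each first partial derivative of $S(w,b)$.

By \eqref{eq:dudley}, the frequencies with $\|w\|_1\le\log R$ contribute $O(\sqrt{\log\log R})$ to $\Gamma_1$. Summing over dyadic ranges shows that those with $\|w\|_1\ge R\log R$ contribute $o(1)$. The remaining $(w,b)$ may be restricted to a net of mesh $1/\log R$, with an error $o(1)$, by the bound on the derivatives.

This net has $R^{d+o(1)}=n^{o(1)}$ points. Uniformly over them,
\[
\sum_ia_i^2\sin^2(w\cdot X_i+b)\le\frac12+\frac12\Bigl|\sum_ia_i^2e^{2\ii w\cdot X_i}\Bigr|=\frac12+o_P(1).
\]
Here we applied Chebyshev's inequality to $n^{-1}\sum_i\eps_i^2e^{2\ii w\cdot X_i}$ and the Riemann--Lebesgue lemma to its mean. The sub-Gaussian maximal inequality now gives
\[
\Gamma_1\le(1+o_P(1))\sqrt{2\cdot\tfrac12\cdot d\log R}=(1+o_P(1))\lambda .
\]

\subsection{The Remaining Layers}

We remove one layer at a time by the contraction inequality, as in \cite{GRS,BK19}. The additional point is that the choice of $(s,b)$ in \eqref{eq:atoms} must not affect the leading constant.

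Let $\ell\ge2$, $m=\max\{\Gamma_{\ell-1},\lambda\}$ and $\eta=L^{-3/2}$. Put $H_{s,b}=\sup_{u\in\calB_{\ell-1}}S(\psi_{s,b}(u))$. The function $\psi_{s,b}$ is $(1-s)$-Lipschitz, so $\E_\zeta H_{s,b}\le(1-s)m$. It is bounded by $s$, so $H_{s,b}$ exceeds its mean by $y$ with probability at most $e^{-y^2/(2s^2)}$. Thus
\[
\E_\zeta(H_{s,b}-m-\eta)_+\le\int_{sm+\eta}^\infty e^{-y^2/(2s^2)}\,dy\le2s\,R^{-d/2}e^{-\eta^2/(2s^2)} .
\]

In the norm of $C^2[-1,1]$, the derivatives of $\psi_{s,b}$ in $b$ and in $s$ are $O(s^{-1})$ and $O(s^{-3})$, respectively. So the functions with $2^{-k-1}<s\le2^{-k}$ have an $\eta$-net in that norm with at most $C8^k\eta^{-2}$ members. Over the union of these nets,
\[
\E_\zeta\sup H_{s,b}\le m+\eta+C\eta^{-2}R^{-d/2}\sum_{k\ge0}4^ke^{-4^k\eta^2/2}\le m+\eta+C\eta^{-4}R^{-d/2}.
\]
The last term is at most $C\eta$, because $R^{d/2}\ge L^{15/2}=\eta^{-5}$.

Any other $\psi_{s,b}$ differs from a member of the net by a function $h$ with $\|h\|_{C^2}\le\eta$. For $|u|\le1$,
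\[
h(u)=h(-1)+h'(-1)(u+1)+\int_{-1}^1h''(y)(u-y)_+\,dy .
\]
Therefore, for all such $h$ and all $u\in\calB_{\ell-1}$,
\[
S(h(u))\le\eta\Bigl(2|S(1)|+\sup_{u'}|S(u')|+\int_{-1}^1\sup_{u'}|S((u'-y)_+)|\,dy\Bigr),
\]
where $u'$ ranges over $\calB_{\ell-1}$. By contraction, the right side has mean at most $C\eta m$.

We have shown that $\max\{\Gamma_\ell,\lambda\}\le(1+C\eta)\max\{\Gamma_{\ell-1},\lambda\}$. Since $L\eta\to0$, this proves \eqref{eq:rad} and completes the proof of Theorem~\ref{thm:cost}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The passage from cost to risk uses only convexity. We work with $n+1$ observations and keep the parameters $L_n$ and $R_n$. The proof of Theorem~\ref{thm:cost} applies to this sample without change. Let $\hat f^{(i)}$ be the estimator $\hat f_n$ computed without observation $i$, and let $Y$ be the vector of all the responses.

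\begin{lemma}\label{lem:loo}
Let $r_i=Y_i-\hat f^{(i)}(X_i)$. If $z_i=t_ir_i$ with $t_i\ge0$ for every $i$, then $\Phi(Y+z)\ge\Phi(Y)$.
\end{lemma}

\begin{proof}
Let $e_i$ be the $i$th coordinate vector. The network $\hat f^{(i)}$ interpolates $Y-r_ie_i$. Its variation is at most $\Phi(Y)$, because it is a minimizer under fewer constraints. If $\nu$ is a subgradient of $\Phi$ at $Y$, then
\[
\Phi(Y)-\nu_ir_i\le\Phi(Y-r_ie_i)\le\Phi(Y).
\]
So $\nu_ir_i\ge0$ for every $i$, and $\Phi(Y+z)\ge\Phi(Y)+\nu\cdot z\ge\Phi(Y)$.
\end{proof}

We next show that the target is cheap compared with the noise. Let $F$ be the vector of the values $f^*(X_i)$. Given $\eta>0$, a Fej\'er mean of $f^*$ provides a fixed trigonometric polynomial $g$ with $\|f^*-g\|_{L^2(P)}\le\eta$. By \eqref{eq:carry}, $\lambda\|g\|_{(L)}=O(\lambda L^3)=o(\sqrt n)$. The function $f^*-g$ is bounded, so \eqref{eq:upper} applies to its values. It follows that $\lambda\Phi(F)\le\eta\sqrt n+o_P(\sqrt n)$. As $\eta$ is arbitrary,
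\begin{equation}\label{eq:signal}
\lambda\Phi(F)=o_P(\sqrt n).
\end{equation}
Together with Theorem~\ref{thm:cost}, this gives $\lambda\Phi(Y)=(1+o_P(1))\sigma\sqrt n$. The same argument with $n$ observations proves the second assertion of Theorem~\ref{thm:main}.

For the first assertion, let $\Delta_i=\hat f^{(i)}(X_i)-f^*(X_i)$, and define
\[
I=\{i:\ \eps_i\text{ lies strictly between }0\text{ and }\Delta_i\}.
\]
Let $\eps_I$ agree with $\eps$ on $I$ and vanish elsewhere. For $i\in I$, the residual $r_i=\eps_i-\Delta_i$ has the sign of $-\eps_i$. So Lemma~\ref{lem:loo} gives $\Phi(Y-\eps_I)\ge\Phi(Y)$. In words, erasing the noise on $I$ does not lower the cost. By \eqref{eq:lower}, \eqref{eq:signal} and \eqref{eq:upper},
\[
|\eps|-o_P(\sqrt n)\le\lambda\Phi(Y)\le\lambda\Phi(Y-\eps_I)\le|\eps-\eps_I|+o_P(\sqrt n).
\]
Hence $|\eps_I|^2=|\eps|^2-|\eps-\eps_I|^2=o_P(n)$. The variables $|\eps_I|^2/n$ are dominated by $|\eps|^2/n$, which is uniformly integrable. So $\E|\eps_I|^2=o(n)$.

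On the other hand, $\Delta_i$ is independent of $\eps_i$. It has the distribution of $\hat f_n(X)-f^*(X)$ at a new input $X$. By the symmetry of the noise, for every $y>0$,
\[
\frac{\E|\eps_I|^2}{n+1}\ \ge\ \Prob\bigl[|\hat f_n(X)-f^*(X)|\ge y\bigr]\ \E\bigl[\eps_1^2\,\ind\{0<\eps_1<y\}\bigr].
\]
The last factor is a positive constant by (B). Thus $\hat f_n(X)-f^*(X)\to0$ in probability, which is the first assertion. \qed

\section{Discussion}\label{sec:discussion}

Benign overfitting is best understood for linear models. The Euclidean norm is treated in \cite{BLLT}, the $\ell^1$ norm in \cite{WDY}, and more general norms in \cite{KZSS,KB,BS}. The idea that consistency follows from an interpolation cost that matches a complexity bound, constant included, comes from \cite{KZSS,WDY}. There it is carried out for linear models with Gaussian features, by means of the Gaussian minimax theorem. Lemma~\ref{lem:loo} takes over that role here.

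Theorem~\ref{thm:main} differs from earlier results on networks in three ways.

\begin{enumerate}
\item The distribution of the data is fixed, and the target is an arbitrary bounded function. The benign overfitting theorems of \cite{FCB,KYS,KGMMN} concern classification with one hidden layer, in a dimension that grows at least in proportion to $n$.

\item The norm contains no length scale as small as the spacing of the data. Consistent interpolation in fixed dimension has been obtained from singular smoothing kernels \cite{BRT}, from kernels with slowly decaying spectra \cite{BLLT,Mallinar}, from activations with an added high-frequency component in the kernel regime \cite{Haas}, and from localized initialization \cite{Park}. Here the activation is analytic and every layer is optimized. The only scale is $1/R$, which may be of order $(\log\log n)^{-3}$, while the spacing is $n^{-1/d}$.

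\item The conclusion concerns networks for which risk bounds based on Rademacher complexity, as in \cite{BK19}, give no information. By \eqref{eq:upper}, the networks whose variation is at most that of $\hat f_n$ can fit every pattern of signs with margin $\sigma-o_P(1)$. Our argument uses the minimality of $\hat f_n$, and not only the size of its variation.
\end{enumerate}

The result has limits. It concerns exact minimizers and provides no algorithm. We have not obtained a rate, and we control the squared error only after truncation. The proof needs $R\to\infty$, however slowly (C) permits, and we do not know whether a constant $R$ would do.

The theorem also does not cover ramp units. A ramp can pass a signal or block it, but reversing the sign takes two ramps. This doubles the coefficient in Lemma~\ref{lem:product} at every layer of our construction.

Finally, some condition on the dimension is needed for Theorem~\ref{thm:cost}. A network of variation $v$ has Lipschitz constant at most $Rv$, and the closest two inputs are at distance $O_P(n^{-2/d})$. With Gaussian noise, $\Phi(\eps)$ is therefore at least of order $n^{2/d}/R$, which is much larger than $\sqrt n$ when $d\le3$. Consistency for $d\le4$ remains open.

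\section{Specialization to One Hidden Layer}\label{sec:shallow}

It is natural to ask whether consistency is due to depth or merely to the growth of $R$. The next theorem shows that with one hidden layer the estimator fails even for the zero function. The range of $R$ includes all the values allowed in (C).

\begin{theorem}\label{thm:shallow}
Let $L=1$, $d\ge3$ and $1\le R\le n^{1/d}$. Let $P$ be uniform on $\Omega$, $f^*=0$, and $\eps_i\sim N(0,\sigma^2)$ with $\sigma>0$. There is a constant $c=c(d,\sigma)>0$ such that, for all large $n$ and with probability at least $1/2$, every minimum-variation interpolant satisfies
\[
P\{x:\ |\hat f_n(x)|>c\}\ge c .
\]
\end{theorem}

\begin{proof}
Put $M=n^{1/d}$. Constants depend only on $d$ and $\sigma$. We show that an interpolant which is small on most of $\Omega$ would yield too short a description of the noise.

\emph{A bound on the cost.} Let $I_j$, $j\ge0$, consist of the indices $i$ for which $\min\{1/M,\min_{i'\ne i}|X_i-X_{i'}|\}$ lies in $(2^{-j-1}/M,\,2^{-j}/M]$. Then $\E|\eps_{I_j}|^2\le Cn2^{-jd}$. Let $f_j$ be the sum over $i\in I_j$ of a standard smooth bump with center $X_i$, height $\eps_i$ and radius $s_j=2^{-j-2}/M$. The bumps are disjoint, and $\sum_jf_j$ interpolates the data.

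The rescaled function $f_j(s_j\,\cdot)$ has Sobolev $H^d$ norm at most $C|\eps_{I_j}|$. Since $d>1+d/2$, the Cauchy--Schwarz inequality gives $\int(1+s_j\|w\|_1)|\tilde f_j(w)|\,dw\le C|\eps_{I_j}|$. Hence $R\|f_j\|_{(1)}\le C2^jM|\eps_{I_j}|$. Summing over $j$ and using $d\ge3$, we find that $R\,\Phi(\eps)\le CM\sqrt n$ with probability at least $3/4$.

Assume that this event occurs. Multiply $\hat f_n$ by a fixed smooth function that equals $1$ on $[-2,2]^d$ and is supported in $(-\pi,\pi)^d$, and expand each unit in a Fourier series. This gives
\[
\hat f_n(x)=\sum_{k\in\mathbb Z^d}\alpha_ke^{\ii k\cdot x}\ \text{ on }[-2,2]^d,\qquad \sum_k\|k\|_1|\alpha_k|\le CM\sqrt n .
\]

\emph{A cover of the differences.} Fix a small $\eta>0$ and put $K=M/\eta$. For $\tau\in[-1/K,1/K]^d$, the function $D_\tau(x)=\hat f_n(x)-\hat f_n(x+\tau)$ has coefficients $\beta_k=\alpha_k(1-e^{\ii k\cdot\tau})$. They satisfy
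\begin{equation}\label{eq:diff}
\sum_k|\beta_k|\max\{1,\|k\|_1/K\}\le C\eta\sqrt n .
\end{equation}
Split the frequencies into blocks at $\|k\|_1=2^jK$, $j\ge0$. Block $j$ has total weight at most $C\eta\sqrt n\,2^{-j}$ and involves $N_j\le C2^{jd}\eta^{-d}n$ signed sines and cosines.

Sample $k_j=\lfloor\eta n2^{-j}\rfloor$ terms from block $j$, using the zero function if $k_j=0$. By Maurey's argument \cite{Barron93}, some outcome approximates the block to within $C\sqrt\eta\,2^{-j/2}$ in the empirical $L^2$ norm. As in \cite{BK18}, the number of possible outcomes is at most $\binom{N_j+k_j}{k_j}$, whose logarithm is at most $C\eta n2^{-j}(j+\log(1/\eta))$. Summing over $j$, we obtain a nonrandom family of at most $\exp\{Cn\eta\log(1/\eta)\}$ functions. Every real function satisfying \eqref{eq:diff} is within $C\sqrt\eta$ of one of them in the empirical $L^2$ norm.

\emph{Conclusion.} Call $i$ isolated if the cube $X_i+[-1/K,1/K]^d$ lies in $\Omega$ and meets none of the other such cubes. The expected fraction of indices that are not isolated is at most $C\eta^d+o(1)$. So, for small $\eta$, there are at most $\eta n$ of them with probability at least $7/8$. Assume this as well.

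Take $c=\eta^{d+1}$, and suppose that $P\{|\hat f_n|>c\}<c$. Averaging over $\tau$ shows that, for some $\tau$, at most $cK^d=\eta n$ isolated indices have $|\hat f_n(X_i+\tau)|>c$. Then $|D_\tau(X_i)-\eps_i|\le c$ for all but $2\eta n$ indices. For small $\eta$, it follows that some member $g$ of the cover satisfies $|g(X_i)-\eps_i|\le2\eta^{1/4}$ for at least half of the indices.

For each fixed $g$, this event has probability at most $2^n(C\eta^{1/4})^{n/2}$. If $\eta$ is small enough, its union over the cover has probability $o(1)$. The conclusion of the theorem therefore holds with probability at least $5/8-o(1)$.
\end{proof}

\appendix
\section{Supplementary Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:gate}]
We first construct functions that isolate each sample point from any $t-1$ others, in the manner of a superimposed code \cite{KS}. Let $\varphi$ be $2\pi$-periodic, equal to $1$ for $|y|\le1/(2t)$ and to $0$ for $1/t\le|y|\le\pi$, with $\|\varphi\|_{C^2}\le Ct^2$. Consider $\varphi(w\cdot x+b)$, where $w$ is uniform on $[-n^{0.415},n^{0.415}]^d$ and $b$ is independent and uniform on $[0,2\pi]$.

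Fix a set of $t$ indices and a member $i$ of it. Modulo $2\pi$, the phase $w\cdot X_i+b$ is uniform and independent of $w$. By \eqref{eq:reg1}, for $j\ne i$ one of the $d$ independent summands of $w\cdot(X_j-X_i)$ is uniform on an interval longer than $2\pi$. So this variable has density at most $1/\pi$ modulo $2\pi$. Hence the function equals $1$ at $X_i$ and $0$ at the other $t-1$ points with probability at least $(1-2/\pi)/(2\pi t)$.

There are at most $n^t$ choices of the set and its member. By a union bound, there is a list $\varphi_1,\dots,\varphi_m$ of such functions, with $m\le Ct^2\log n$, that contains an isolating function for every choice. Fix this list. Let $\beta_1,\dots,\beta_m$ be independent and uniform on $[0,2\pi]$, and set
\[
\vartheta=\sum_k\beta_k\varphi_k,\qquad g_{J+1}=\chi_{J+1}(\vartheta).
\]

Given $t$ sample points, select an isolating function for each, and condition on the coefficients of all the other functions. Each of the $t$ values $\vartheta(X_i)$ is then a constant plus a coefficient of its own. So these values are independent and uniform modulo $2\pi$, which proves the claims about $\xi$. Two applications of \eqref{eq:compose} give
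\[
\|g_{J+1}\|_{(2)}\le C\gamma_{J+1}^{-2}\,m\,t^2\,n^{0.415}\le n^{0.42}
\]
for large $n$, since $\gamma_{J+1}^{-1}=O(\log n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fool}]
We use the familiar Taylor expansion argument for limited independence; compare \cite{KNW}. Let $\xi'$ be the vector with independent coordinates. Polynomials of degree at most $t$ have the same mean under $\xi$ and $\xi'$. In both cases $\E(c\cdot\xi)^t\le|c|^t\,t!/(2^{t/2}(t/2)!)$, because the coordinates are symmetric and bounded by $1$.

Expand $e^{\ii c\cdot\xi}$ to degree $t-1$. It follows that the means of $e^{\ii c\cdot\xi}$ and of $\xi_ie^{\ii c\cdot\xi}$ change by at most $2(e|c|^2/t)^{t/2}$ when $\xi$ is replaced by $\xi'$.

Now $U(y)=A\,\E_\tau\exp\{\ii\tau(y-\mu/(1-\delta))\}$, where $\tau\sim N(0,(1-\delta)/\delta)$. Use independent copies $\tau_1,\dots,\tau_p$ for the $p$ factors, and take $c=\sum_l\tau_lc^{(l)}$. Except with probability at most $2p\,e^{-\delta(\log n)^2/2}$, we have $|c|\le p\log n$. So the expectations in the lemma change by at most
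\[
A^p\Bigl[4p\,e^{-\delta(\log n)^2/2}+2\bigl(ep^2(\log n)^2/t\bigr)^{t/2}\Bigr].
\]
This is smaller than any fixed power of $1/n$ for large $n$.
\end{proof}

\end{document}
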